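\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{multicol}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\NP}{\mathcal{NP}}
\newcommand{\mon}[1]{\textsc{Monotone 3-Sat-}$#1$}
\newcommand{\lin}[1]{\textsc{Linear Monotone 3-Sat-}$#1$}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\lin{(2,2)} is $\NP$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \textsc{Monotone 3-Sat}, a clause consists of three distinct variables that are all unnegated or all negated. A formula is linear if no two clauses have two variables in common. We prove that \textsc{Monotone 3-Sat} is $\NP$-complete for linear formulae with four appearances per variable, even if every variable appears exactly twice unnegated and twice negated. More generally, this holds with exactly $p$ unnegated and $q$ negated appearances for all fixed $p,q\geq 2$, and for $q=1$ and all fixed $p\geq 5$. In each case it is also $\NP$-hard to distinguish satisfiable formulae from those in which every assignment falsifies some constant fraction of the clauses.
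\end{abstract}

\section{Introduction}

A restricted variant of the satisfiability problem is the more useful in reductions the less its clauses interact. Darmann and D\"ocker \cite{DD16} limited the number of clauses that meet in one variable: they showed that \mon{4}, where a variable has at most four appearances, is $\NP$-complete. The number four cannot be lowered, since by Tovey \cite{Tov84} all collections of 3-clauses with at most three appearances per variable are satisfiable. Their construction, however, depends throughout on clauses that overlap in two variables. Our aim is to do without such overlaps.

A $k$-clause is a set of $k$ literals on distinct variables. It is \emph{positive} if no literal is negated, \emph{negative} if all are, and \emph{monotone} in either case. A collection of clauses is \emph{linear} if any two of its clauses share at most one variable, regardless of signs. Its \emph{mirror image} is obtained by negating every literal. A variable has \emph{type} $(p,q)$ if it appears exactly $p$ times unnegated and exactly $q$ times negated. Throughout, $T$ is a fixed, finite, nonempty set of pairs of positive integers. \mon{T} is the satisfiability problem for collections of monotone 3-clauses in which the type of every variable belongs to $T$. We omit the braces if $T=\{(p,q)\}$, and the prefix \textsc{Linear} restricts a problem to linear instances. We call a problem \emph{gap-hard} if, for some $\varepsilon>0$, it is $\NP$-hard to distinguish its satisfiable instances from those in which every assignment falsifies at least an $\varepsilon$-fraction of the clauses.

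The theorem of \cite{DD16} has been sharpened several times. Hardness is known for exactly four appearances \cite{DDD18}, for $T=\{(3,1),(1,3)\}$ and for the type $(p,1)$ with $p\geq 5$ \cite{DD21}, and, by D\"ocker \cite{Doc19}, for the type $(2,2)$. These results are the closest to ours, and none of them gives linear instances. In the other direction, a preprint by de Haan and Van Santvliet \cite{dHVS26} states that all instances with one negated and at most four unnegated appearances per variable are satisfiable. Linear \textsc{3-Sat} is $\NP$-complete \cite{PSR06,Sch07}, but we know of no earlier proof for four appearances, even without monotonicity. For \textsc{Not-All-Equal 3-Sat}, linear instances with four appearances are hard \cite{DD19,DDD26}. However, the usual translation into \textsc{3-Sat} doubles the appearances and destroys linearity.

We show that linearity can be added to all of the above hardness results for \textsc{Monotone 3-Sat}. More precisely, let $p^*$ and $q^*$ be the largest first and the largest second entry occurring in $T$. We prove that \lin{T} is $\NP$-complete and gap-hard if $T$ contains a pair with both entries at least two, or if $p^*+q^*\geq 6$. Without linearity, we obtain the further hard case $T=\{(3,1),(1,2)\}$. All constructions can be checked by hand.

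\section{Hardness of \lin{T}}

We say that $T$ \emph{covers} $(p,q)$ if it contains a pair $(p',q')$ with $p\leq p'$ and $q\leq q'$. A collection is \emph{$T$-bounded} if $T$ covers the type of each of its variables. We first show that a single unsatisfiable $T$-bounded collection suffices for hardness. This principle goes back to Kratochv\'il, Savick\'y and Tuza \cite{KST93}; see \cite{PSR06,DD21,ZPS24} for other versions. We need one that respects monotonicity, linearity and exact types at the same time.

Suppose that $T$ covers $(2,1)$ and that $\U$ is an unsatisfiable $T$-bounded collection of monotone 3-clauses. After deleting clauses, we may assume that every proper subcollection is satisfiable. As neither constant assignment satisfies $\U$, it has clauses of both signs. Delete a positive clause and let $z$ be one of its variables. The remaining collection $\mathcal{E}$ is satisfiable, and all its satisfying assignments set $z$ false. Moreover, $T$ still covers the type of $z$ if we give $z$ one more unnegated appearance. Deleting a negative clause instead gives a satisfiable collection $\mathcal{E}'$ that forces a variable $z'$ to be true and leaves room for one more negated appearance of $z'$.

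We reduce from \textsc{3-Sat} with three distinct variables per clause and exactly five appearances per variable, which is gap-hard by Feige \cite[Proposition~2.1.2]{Fei98}. Let $\F$ be such an instance with $m$ clauses. For each variable $x$ of $\F$, introduce ten variables and the \emph{ring}
\[
\{\bar{x}_j,\,\bar{x}'_j\},\ \{x'_j,\,x_{j+1}\}\qquad (j\in\mathbb{Z}_5).
\]
Its negative clauses allow at most five true variables, and its positive clauses require at least five. So the ring is satisfied exactly when each of its clauses contains one true and one false variable, that is, when all $x_j$ have one value and all $x'_j$ the other. Replace the $j$th appearance of $x$ in $\F$ by $x_j$ if it is unnegated and by $x'_j$ if it is negated. This makes the clauses of $\F$ positive and pairwise disjoint, and each of them meets a ring in at most one variable. Next, add $z$ to each positive ring clause and $\bar{z}'$ to each negative one, using a new copy of $\mathcal{E}$ or $\mathcal{E}'$ every time. The result $\F'$ is a $T$-bounded collection of monotone 3-clauses, and it is linear if $\U$ is.

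To make the types exact, fix $(p,q)\in T$. Let $\mathcal{G}$ have the points of $\mathbb{Z}_3^{p+q}$ as variables and the axis-parallel lines as clauses, where the lines in the first $p$ directions are positive and the others negative. Then $\mathcal{G}$ is linear and all its variables have type $(p,q)$. Let $\beta$ set a point true exactly if its coordinates sum to $0$. Both $\beta$ and the complementary assignment satisfy $\mathcal{G}$.

Take three disjoint copies of $\F'$. For each variable $v$ of $\F'$, with copies $v^1,v^2,v^3$, choose a pair in $T$ that is componentwise at least the type of $v$. For every unnegated appearance that $v$ lacks, add two new copies of $\mathcal{G}$ and replace corresponding positive clauses $\{g_1,g_2,g_3\}$ and $\{g'_1,g'_2,g'_3\}$ in them by
\[
\{v^1,\,g_1,\,g'_1\},\ \{v^2,\,g_2,\,g'_2\},\ \{v^3,\,g_3,\,g'_3\}.
\]
Missing negated appearances are supplied in the same way with negative clauses. Using $\beta$ on one copy of $\mathcal{G}$ and its complement on the other satisfies all added clauses, whatever the values of the $v^i$ are. In the resulting instance $\F''$, all types belong to $T$. A displayed clause shares at most one variable with any other clause, so $\F''$ is linear if $\U$ is. It is computed in polynomial time and has at most $cm$ clauses, where $c$ depends only on $T$ and $\U$.

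If $\F$ is satisfiable, then so are $\F'$ and $\F''$. Conversely, let an assignment falsify $t$ clauses of $\F''$, and consider the first copy of $\F'$. Call a variable $x$ of $\F$ \emph{damaged} if a falsified clause lies in its extended ring or in a copy of $\mathcal{E}$ or $\mathcal{E}'$ attached to that ring. Give each $x$ the value of $x_0$. If this falsifies a clause of $\F$, then that clause contains a damaged variable or its image in $\F'$ is falsified. Hence at most $5t$ clauses of $\F$ are falsified. A gap $\varepsilon$ for $\F$ therefore becomes a gap $\varepsilon/(5c)$ for $\F''$. Since membership in $\NP$ is clear, we arrive at the following.

\begin{lemma}\label{lem:jump}
Suppose that $T$ covers $(2,1)$ and that some $T$-bounded collection of monotone 3-clauses is unsatisfiable. Then \mon{T} is $\NP$-complete and gap-hard. If the collection is linear, the same holds for \lin{T}.
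\end{lemma}

Most of our unsatisfiable collections are built from replacement rules, in the manner of \cite{Li97,DD16}. By a \emph{rule} we mean a collection $\R(x,y)$ of monotone 3-clauses in which $x$ and $y$ appear only unnegated, and which cannot be satisfied with both $x$ and $y$ false. Thus $\R(x,y)$ implies the clause $\{x,y\}$; because of Lemma~\ref{lem:jump}, no converse is needed. All other variables of a rule are new in each application. The rule has \emph{load} $(k,\ell)$ if $x$ appears $k$ times and $y$ appears $\ell$ times. Replacing a clause $\{x,y\}$ of a linear collection by a linear rule preserves linearity, since no other clause of the collection contains both $x$ and $y$.

For a rule $\R$ of load $(1,\ell)$, let $\U(\R)$ consist of
\[
\{\bar{x}_1,\,\bar{x}_2,\,\bar{x}_3\},\qquad
\{\bar{y}_{i1},\,\bar{y}_{i2},\,\bar{y}_{i3}\},\qquad
\R(x_i,y_{ij})\qquad (1\leq i,j\leq 3).
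\]
A satisfying assignment would set some $x_i$ false and, for this $i$, some $y_{ij}$ false. This is impossible by $\R(x_i,y_{ij})$. Counting appearances, we get:

\begin{lemma}\label{lem:close}
If $\R$ has load $(1,\ell)$, then $\U(\R)$ is unsatisfiable, and it is linear if $\R$ is. Apart from the new variables of the rule, all its variables have type $(3,1)$ or $(\ell,1)$.
\end{lemma}

\paragraph*{Replacement rule $\R_1$}

With new variables $v_i$, $i\in\mathbb{Z}_8$, put
\begin{align*}
\R_1(x,y):={}&\{x,v_0,v_4\},\ \{y,v_1,v_5\},\ \{y,v_2,v_6\},\ \{y,v_3,v_7\},\\
&\{\bar{v}_i,\bar{v}_{i+1},\bar{v}_{i+3}\}\quad(i\in\mathbb{Z}_8).
\end{align*}
The negative clauses encode Rivest's unsatisfiable formula with eight clauses (see \cite{Knu15}), with one variable for each literal.

Suppose that the positive clauses are satisfied with $x$ and $y$ false. Then the indices of the true variables include a \emph{transversal}, that is, a set with exactly one element from each pair $\{i,i+4\}$. There are $16$ transversals. The elements of $L_i:=\{i,i+1,i+3\}$ are distinct modulo $4$, so $L_i$ lies in exactly two of them. Every element of $\mathbb{Z}_8$ except $4$ is a difference of two, possibly equal, elements of $L_0$. For $i\neq j$ we can thus choose $a,b\in L_0$ with $a-b=4+j-i$. Then $a+i\in L_i$ and $b+j\in L_j$ differ by $4$, so no transversal contains both $L_i$ and $L_j$. Consequently, each of the $16$ transversals contains one of the eight sets $L_i$, and a negative clause is falsified.

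So $\R_1$ is a rule of load $(1,3)$ whose new variables have type $(1,3)$. It is linear, because the six differences $\pm1,\pm2,\pm3$ of distinct elements of $L_0$ differ from each other and from $4$. Applying both lemmas, we obtain:

\begin{theorem}\label{thm:four}
\lin{\{(3,1),(1,3)\}} is $\NP$-complete and gap-hard. In particular, so is \lin{4}.
\end{theorem}

\paragraph*{Two appearances of each sign}

Lemma~\ref{lem:close} does not help with the type $(2,2)$. Here we use the following collection $\D(x,y;u,w)$ with new variables $v_1,\ldots,v_9$.

\begin{multicols}{3}
\begin{enumerate}
\item $\{x,\,v_1,\,v_2\}$
\item $\{x,\,v_3,\,v_4\}$
\item $\{y,\,v_5,\,v_6\}$
\item $\{y,\,v_7,\,v_8\}$
\item $\{v_2,\,v_5,\,v_9\}$
\item $\{v_3,\,v_8,\,v_9\}$
\item $\{\bar{v}_1,\,\bar{v}_5,\,\bar{v}_8\}$
\item $\{\bar{v}_2,\,\bar{v}_4,\,\bar{v}_8\}$
\item $\{\bar{v}_2,\,\bar{v}_3,\,\bar{v}_6\}$
\item $\{\bar{v}_3,\,\bar{v}_5,\,\bar{v}_7\}$
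\item $\{\bar{v}_1,\,\bar{v}_6,\,\bar{v}_9\}$
\item $\{\bar{v}_4,\,\bar{v}_7,\,\bar{v}_9\}$
\item $\{u,\,v_1,\,v_4\}$
\item $\{w,\,v_6,\,v_7\}$
\end{enumerate}
\end{multicols}

Clauses 1--12 are taken from a gadget that D\"ocker \cite[Section~3]{Doc19} found by computer search. His gadget also contains $\{v_1,v_4,v_7\}$, which shares two variables with clause 12. In $\D$, every $v_i$ has type $(2,2)$ and meets eight different variables in its four clauses, and no clause contains two of $x,y,u,w$. Hence $\D$ is linear.

We claim that \emph{an assignment satisfying $\D$ with $x$ and $y$ false sets $u$ and $w$ true.} Suppose that such an assignment sets $v_1$ true. In the two cases below, the numbers in parentheses name the clauses used.
\begin{itemize}
\item If $v_5$ is true, then $v_8$ is false (7), $v_7$ is true (4), $v_3$ is false (10), $v_4$ is true (2) and $v_9$ is true (6). This falsifies clause 12.
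\item If $v_5$ is false, then $v_6$ is true (3), $v_9$ is false (11), $v_2$ is true (5), $v_3$ is false (9), $v_4$ is true (2) and $v_8$ is true (6). This falsifies clause 8.
\end{itemize}
So $v_1$ is false. Once the false literals $x$ and $y$ are deleted, the index permutation $(1\,4\,6\,7)(2\,3\,5\,8)$ is a symmetry of clauses 1--12: it rotates clauses 1--4 and 7--10, and it swaps 5 with 6 and 11 with 12. Therefore $v_4$, $v_6$ and $v_7$ are false as well, and clauses 13 and 14 give the claim.

The point of $\D$ is that it uses $u$ and $w$ only once. Two copies can thus feed into the same pair $(u,w)$, which still has two negated appearances left. This lets us merge many pairs into one, and it remains to find pairs of which at least one is entirely false.

For this we use the enforcer of Berman, Karpinski and Scott \cite{BKS03},
\[
\mathcal{S}(\ell_1,\ell_2,\ell_3):=\{\ell_1,\bar{a},b\},\ \{\ell_2,\bar{b},c\},\ \{\ell_3,\bar{c},a\},\ \{a,b,c\},\ \{\bar{a},\bar{b},\bar{c}\},
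\]
where $a,b,c$ are new. If $\ell_1,\ell_2,\ell_3$ are false, the first three clauses force $a$, $b$ and $c$ to be equal, which the last two forbid. Hence
\[
\mathcal{B}:=\mathcal{S}(r,r,t)\cup\mathcal{S}(\bar{r},\bar{r},t)\cup\mathcal{S}(s,s,\bar{t})\cup\mathcal{S}(\bar{s},\bar{s},\bar{t})
\]
is unsatisfiable. It has $15$ variables, each literal appears twice, and no two clauses share two \emph{literals}. Create a variable $e_\ell$ for each of the $30$ literals $\ell$, and let $\mathcal{B}'$ contain $\{\bar{e}_{\ell_1},\bar{e}_{\ell_2},\bar{e}_{\ell_3}\}$ for each clause $\{\ell_1,\ell_2,\ell_3\}$ of $\mathcal{B}$. Then $\mathcal{B}'$ is linear and its variables have type $(0,2)$. Every assignment satisfying $\mathcal{B}'$ sets both variables of some pair $(e_v,e_{\bar{v}})$ false. Otherwise we could simultaneously make all literals $\ell$ with false $e_\ell$ true, and this would satisfy $\mathcal{B}$.

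Place these $15$ pairs and one pair of new variables at the leaves of a complete binary tree of height four. Give each inner node a pair of new variables. For a node of height $h\in\{0,1,2,3\}$ with pair $(x,y)$ whose parent has the pair $(u,w)$, add to $\mathcal{B}'$ a copy of $\D(x,y;u,w)$ if $h$ is even, and its mirror image if $h$ is odd. The result is linear, since each added clause contains at most one variable placed in the tree. A variable at a leaf has at most two appearances of each sign. A variable at height $1$, $2$ or $3$ receives one appearance from the edge to each child, both of the same sign, and two of the opposite sign from the edge to the parent. The variables at the root have type $(0,2)$.

In a satisfying assignment, both variables at some leaf are false. By the claim and its mirror image, the pairs on the path above this leaf are true, false, true and false, in this order. So the root variables are false. Finally, take three disjoint copies of the whole collection and add a positive clause made up of one root variable from each. This collection is linear, $\{(2,2)\}$-bounded and unsatisfiable. Lemma~\ref{lem:jump} now yields:

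\begin{theorem}\label{thm:twotwo}
For all fixed $p,q\geq 2$, \lin{(p,q)} is $\NP$-complete and gap-hard. The same holds for \lin{T} whenever $T$ covers $(2,2)$.
\end{theorem}

\paragraph*{Replacement rules $\R_2$ and $\R_3$}

We turn to the type $(5,1)$. For variables $a,a',b,b'$ and a rule $\R$, write
\begin{align*}
\Q(x,y;a,b)&:=\{x,a,b\},\ \{x,a',b'\},\ \{y,a,b'\},\ \{y,a',b\},\\
\Q_{\R}(y;a,b)&:=\{y,a,b\},\ \{y,a',b'\},\ \R(a,b'),\ \R(a',b).
\end{align*}
Suppose that the first collection is satisfied with $x$ and $y$ false, or the second with $y$ false. Then $\{a,b\}$, $\{a',b'\}$, $\{a,b'\}$ and $\{a',b\}$ are all satisfied, so
\begin{equation}\label{eq:square}
a \text{ and } a' \text{ are both true,\quad or\quad } b \text{ and } b' \text{ are both true.}
\end{equation}
If $\R$ has load $(k,k)$, each of $a,a',b,b'$ appears $k+1$ times in $\Q_{\R}$. Distributing a cycle of 2-clauses over two outer variables is a device also used by Scheder \cite{Sch07}. The way we chain such 4-cycles follows known constructions of graphs without independent transversals \cite{ST06}. Define
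\begin{align*}
\R_2(x,y):={}&\{x,y,u\},\ \{\bar{u},\bar{a},\bar{a}'\},\ \Q(x,y;a,b),\ \{\bar{b},\bar{b}',\bar{g}\},\\
&\{x,g,c\},\ \{y,g,c'\},\ \{\bar{c},\bar{c}',\bar{h}\},\\
&\{g,h,v\},\ \{\bar{v},\bar{d},\bar{d}'\},\ \Q(g,h;a,d).
\end{align*}
Assume that these clauses are satisfied with $x$ and $y$ false. In the first row, $u$ is true, so one of $a,a'$ is false. By \eqref{eq:square}, $b$ and $b'$ are true, and so $g$ is false. The second row makes $c$ and $c'$ true and $h$ false. In the third row, $v$ is true, so one of $d,d'$ is false. This contradicts \eqref{eq:square} for $\Q(g,h;a,d)$.

The load of $\R_2$ is $(4,4)$. Each new variable is negated exactly once. The number of unnegated appearances is five for $g$, four for $a$ and $a'$, and at most three for the others. The four negative clauses are disjoint, every positive clause meets each of them in at most one variable, and no two variables lie together in two positive clauses. So $\R_2$ is linear.

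Since $\R_2$ uses only four of the five available unnegated appearances, we can apply it inside another rule:
\begin{align*}
\R_3(x,y):={}&\{x,y,u\},\ \{\bar{u},\bar{a},\bar{a}'\},\ \Q_{\R_2}(y;a,b),\\
&\{\bar{b},\bar{c},\bar{c}'\},\ \{\bar{b}',\bar{d},\bar{d}'\},\ \Q_{\R_2}(y;c,d).
\end{align*}
If $x$ and $y$ are false, the first row again makes $b$ and $b'$ true. Then one of $c,c'$ and one of $d,d'$ is false, contrary to \eqref{eq:square}. With 2-clauses in place of the four copies of $\R_2$ the collection is linear, and hence so is $\R_3$. Its load is $(1,5)$. The variable $u$ has type $(1,1)$, and the other eight new variables shown have type $(5,1)$. By Lemma~\ref{lem:close}, $\U(\R_3)$ is linear, unsatisfiable and $\{(5,1)\}$-bounded.

\paragraph*{Replacement rules $\R_4$ to $\R_7$}

Fewer unnegated appearances suffice if variables of type $(1,2)$ are allowed as well. Put
\begin{align*}
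\R_4(x,y)&:=\{x,y,u\},\ \{\bar{u},\bar{a},\bar{a}'\},\ \{\bar{u},\bar{b},\bar{b}'\},\ \Q(x,y;a,b),\\
\R_5(x,y)&:=\{x,y,u\},\ \{\bar{u},\bar{a},\bar{a}'\},\ \{\bar{u},\bar{b},\bar{b}'\},\ \Q_{\R_4}(y;a,b),\\
\R_6(x,y)&:=\{x,y,u\},\ \{x,y,v\},\ \{\bar{u},\bar{v},\bar{a}\},\ \{\bar{u},\bar{v},\bar{b}\},\ \R_4(a,b),\\
\R_7(x,y)&:=\{x,y,u\},\ \{\bar{u},\bar{a},\bar{a}'\},\ \{\bar{u},\bar{b},\bar{b}'\},\ \Q_{\R_6}(y;a,b).
\end{align*}
We check in this order that these are rules. Let $x$ and $y$ be false. In $\R_4$, $\R_5$ and $\R_7$, the variable $u$ must be true, so one of $a,a'$ and one of $b,b'$ is false, contrary to \eqref{eq:square}. In $\R_6$, both $u$ and $v$ must be true, so $a$ and $b$ are false, which $\R_4(a,b)$ forbids. The table lists the loads and the types of the new variables shown above.
\begin{center}
\begin{tabular}{ccccc}
rule & load & type of $u$ (and $v$) & type of the others & linear\\ \hline
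$\R_4$ & $(3,3)$ & $(1,2)$ & $(2,1)$ & yes\\
$\R_5$ & $(1,3)$ & $(1,2)$ & $(4,1)$ & yes\\
$\R_6$ & $(2,2)$ & $(1,2)$ & $(3,1)$ & no\\
$\R_7$ & $(1,3)$ & $(1,2)$ & $(3,1)$ & no
\end{tabular}
\end{center}
By Lemma~\ref{lem:close}, $\U(\R_5)$ and $\U(\R_7)$ are unsatisfiable. The former is linear and $\{(4,1),(1,2)\}$-bounded, and the latter is $\{(3,1),(1,2)\}$-bounded.

Now consider any $T$. It covers $(p^*,1)$ and $(1,q^*)$, and by passing to mirror images we may assume $p^*\geq q^*$. If $p^*+q^*\geq 6$, apply Lemma~\ref{lem:jump} to $\U(\R_3)$ when $q^*=1$, to $\U(\R_5)$ when $q^*=2$, and to $\U(\R_1)$ when $q^*\geq 3$. If $(p^*,q^*)=(3,2)$, apply it to $\U(\R_7)$. Together with Theorem~\ref{thm:twotwo}, this establishes the general result.

\begin{theorem}\label{thm:all}
Let $T$ be a finite nonempty set of pairs of positive integers, with largest first entry $p^*$ and largest second entry $q^*$.
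\begin{enumerate}
\item[(a)] If $T$ covers $(2,2)$ or $p^*+q^*\geq 6$, then \lin{T} is $\NP$-complete and gap-hard. This includes \lin{(p,1)} for each $p\geq 5$.
\item[(b)] If $\{p^*,q^*\}=\{2,3\}$, then \mon{T} is $\NP$-complete and gap-hard.
\end{enumerate}
\end{theorem}

\section{Conclusion}

\mon{4} stays $\NP$-complete when no two clauses share two variables and every variable appears exactly twice with each sign. Up to mirror images, Theorem~\ref{thm:all} omits only two kinds of sets $T$. For the first, every variable appears at most three times, and all instances are satisfiable \cite{Tov84}. For the second, $q^*=1$ and $p^*\leq 4$, and all instances are satisfiable according to \cite[Theorem~3.5]{dHVS26}. We have not confirmed the latter result, and none of our theorems depends on it. Granting it, Theorem~\ref{thm:all} completes the classification of \mon{T}, and for each single type $(p,q)$ linearity has no effect on the complexity.

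Our proof of part (b) does not give linear instances, and we leave the complexity of \lin{\{(3,1),(1,2)\}} open. Since linearity means that the incidence graph of variables and clauses has no 4-cycle, one may also ask whether \mon{4} remains hard when 6-cycles are excluded too.

\end{document}
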